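\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\g}{\gamma}
\newcommand{\e}{\epsilon}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\begin{document}

\begin{center}
{\LARGE \textbf{Counting the humps of the time consistent\\[4pt] consumption rate}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} This paper studies the shape of the time consistent consumption rate, that is, the ratio of consumption to wealth, in the finite horizon Merton problem with CRRA utility and constant market coefficients. Ekeland, Mbodji and Pirvu found numerically that hyperbolic discounting produces a hump, whose peak comes earlier when final wealth has more weight. We prove that the rate has at most one turning point, necessarily a maximum, whenever the discount function $h$ has a strictly decreasing discount rate and $hh''-h'^2$ is positive and log-convex. This covers hyperbolic discounting and finite mixtures of exponentials, for every risk aversion, horizon and weight of final wealth. For such $h$ the peak does come earlier as that weight grows, provided relative risk aversion is at least one. For each lower risk aversion this fails for some hyperbolic $h$. A decreasing discount rate alone allows arbitrarily many humps, unless utility is logarithmic. Finally, with fair life insurance, constant mortality and different constant discount rates for the investor and the heirs, there is at most one turning point: a peak if the heirs are more patient, and a trough if they are less patient.

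\section{Introduction}

In the investment and consumption problem of Merton \cite{Mer}, an investor with constant relative risk aversion (CRRA) consumes a deterministic fraction of wealth per unit of time. We call this fraction the consumption rate. If the discount rate is constant, the consumption rate solves a scalar autonomous differential equation, so it is monotone in time.

There are two standard reasons to give up the constant discount rate. Individuals appear to discount hyperbolically (Loewenstein and Prelec \cite{LoPre}), and a group whose members have different constant rates discounts by a mixture of exponentials (see Ebert, Wei and Zhou \cite{EWZ}). In both cases optimal plans are time inconsistent. Following Strotz \cite{Str}, one replaces them by equilibria of a game between successive selves. Ekeland and Lazrak \cite{EkeLaz} defined these equilibria in continuous time. Ekeland and Pirvu \cite{EkePir,EkePir2} and Mar\'{\i}n-Solano and Navas \cite{MSN} brought them to the Merton problem.

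Ekeland, Mbodji and Pirvu \cite{EMP} treated general discount functions together with life insurance, and solved numerically the integral equation for the consumption rate. With hyperbolic discounting and relative risk aversion equal to two, they made two observations. The rate rises up to a \textbf{satiation point} and falls afterwards, and this point moves to an earlier date when the weight of final wealth is raised. Their theoretical statement on the subject is that some hyperbolic discount function gives a rate which is not monotone.

Later work has greatly extended the existence and verification theory; see Yong \cite{Yong}, Bj\"{o}rk, Khapko and Murgoci \cite{BKM}, Hamaguchi \cite{Ham} and Mbodji \cite{Mbo}. Less is known about the shape of the solution. Mbodji and Pirvu \cite{MP} showed that the investor acts as an optimizer who uses a utility weighted discount rate, and they bounded that rate. Groneck, Ludwig and Zimper \cite{GLZ} compared the saving of naive and sophisticated agents in discrete time. Conditions for a hump in the level of consumption were given by Feigenbaum and Raei \cite{FR} for non-exponential discounting with logarithmic utility, and by Kraft, Munk, Seifried and Wagner \cite{KMSW} for habit formation. These last two papers rely on closed form solutions.

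We ask \textbf{how many humps the consumption rate can have}. Outside the logarithmic case its equation is nonlinear and has memory, and we know of no earlier bound. We show that there is at most one hump if the discount function $h$ satisfies two conditions: its discount rate has a negative derivative, and $hh''-h'^2$ is log-convex. Hyperbolic discounting satisfies both, and so does any group with a common CRRA utility and finitely many different discount rates. Thus a group with a hundred rates has no more humps than a couple. The second condition cannot be dropped. For every non-logarithmic CRRA utility, the first one alone allows any number of humps.

We also settle the second observation of \cite{EMP}. It is true, under the first condition, when relative risk aversion is at least one. For every lower risk aversion it is false for some hyperbolic discount function. All our statements concern the ratio of consumption to wealth under the policy constructed in \cite{EMP}, and not the level of consumption.

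The main proof compares the derivative of the consumption rate in time with its derivative in the weight of final wealth. Both solve the same linear system, and we show that their ratio is strictly monotone. The idea of controlling sign changes in this way comes from total positivity (Karlin \cite{Kar}) and from tridiagonal cooperative systems (Smillie \cite{Smi}), although we use no theorem from either. The result on the satiation point uses a theorem of Shanthikumar \cite{Sha} on geometric sums, in an argument modelled on Kaluza's sign criterion \cite{Kal}.

\textbf{Organization of the paper}: Section 2 recalls the model and Section 3 rewrites the equation for the consumption rate. The one hump theorem is in Section 4. Section 5 studies the satiation point, Section 6 constructs rates with many humps, and Section 7 adds life insurance. Section 8 concludes. Several proofs are deferred to an appendix.

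\section{The Model}

\subsection{The policy}

There is a savings account with rate $r>0$ and a stock with excess return $\mu$ and volatility $\sigma>0$. An investor who holds the amount $\zeta$ in the stock and consumes the flow $C$ has wealth
\[
dX=(rX+\mu\zeta-C)\,dt+\sigma\zeta\,dZ,
\]
where $Z$ is a Brownian motion. Let $U(x)=x^\g/\g$ with $\g<1$, or $U(x)=\log x$ if $\g=0$. Relative risk aversion is $1-\g$. The self at date $t$ evaluates a strategy by
\[
\mathbb{E}_t\left[\int_t^T h(s-t)U(C(s))\,ds+n\,h(T-t)U(X(T))\right],
\]
where $h$ is the discount function and $n>0$ is the weight of final wealth. A policy is a Markov strategy from which no self gains, to first order in $\e$, by deviating on $[t,t+\e]$. Put
\[
\theta\triangleq\frac1{1-\g},\qquad p\triangleq1-\theta=-\g\theta,\qquad
K\triangleq\g\left(r+\frac{\theta\mu^2}{2\sigma^2}\right),\qquad k(u)\triangleq h(u)e^{Ku}.
\]
Note that $K$ has the sign of $\g$ and $p$ has the opposite sign. The policy of \cite[Section 5]{EMP} is
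\[
\zeta(t)=\frac{\theta\mu}{\sigma^2}X(t),\qquad C(t)=c(T-t)X(t),
\]
where the consumption rate $c$, as a function of the time to go $\tau=T-t$, solves
\begin{equation}\label{IE}
c(\tau)^{\g-1}=\int_0^\tau k(\tau-s)\,c(s)^\g e^{-\g\int_s^\tau c}\,ds+n\,k(\tau)e^{-\g\int_0^\tau c}.
\end{equation}
(The unknown in \cite{EMP} is $a(t)=c(T-t)^{\g-1}$.) Equation \eqref{IE} does not involve $T$, so we study it on $[0,\infty)$. Its initial value is $c_0\triangleq c(0)=n^{-\theta}$.

\subsection{Discount functions}

A discount function is a positive nonincreasing $h\in C^3([0,\infty))$ with $h(0)=1$. Its discount rate is $\rho\triangleq-h'/h$.

\begin{assumption}\label{A1}
Impatience is decreasing: $\rho'<0$ on $[0,\infty)$. Equivalently, $hh''-h'^2>0$.
\end{assumption}

\begin{assumption}\label{A2}
The function $hh''-h'^2$ is log-convex.
\end{assumption}

Neither assumption changes when $h$ is multiplied by an exponential. For $h\in C^4$ they say that the Hankel determinants $\det(h^{(i+j)})$ of orders two and three are respectively positive and nonnegative.

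The hyperbolic function $h(u)=(1+k_1u)^{-k_2/k_1}$, with $k_1,k_2>0$, satisfies both, because
\[
hh''-h'^2=k_1k_2(1+k_1u)^{-2-2k_2/k_1}.
\]
So does $h(u)=\int e^{-zu}\pi(dz)$ for any probability $\pi$ on $[0,\infty)$ which has a finite third moment and is not a point mass. Indeed
\[
hh''-h'^2=\frac12\iint(z-z')^2e^{-(z+z')u}\,\pi(dz)\,\pi(dz')
\]
is a positive mixture of exponentials, hence log-convex.

\section{The Consumption Rate}

\subsection{A renewal equation}

Write $\delta\triangleq-k'/k=\rho-K$ and $f\triangleq-k'=\delta k$, and let $*$ denote convolution on $[0,\tau]$. Set
\[
V(\tau)\triangleq\frac1n\,c(\tau)^{\g-1}e^{\g\int_0^\tau c},\qquad W\triangleq cV.
\]
Then \eqref{IE} becomes the first of the following relations, and the other two are definitions:
\begin{equation}\label{VNR}
V=k+k*W,\qquad N\triangleq f+f*W,\qquad R\triangleq N/V.
\end{equation}
We have $V'=W-N$, so $V'/V=c-R$. Comparing with the definition of $V$ gives
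\begin{equation}\label{ode}
v\triangleq\frac{c'}{c}=\theta R-c,\qquad W'=-pRW,\qquad W(0)=c_0.
\end{equation}
Conversely, if $W>0$ solves \eqref{VNR} and the last two equations of \eqref{ode}, then $c=W/V$ solves the first one, and integrating it gives back \eqref{IE}. The number $R(\tau)$ is an average of $\delta$ over $[0,\tau]$; in fact $R+K$ is the utility weighted discount rate of \cite{MP}. The sign of $c'$ is the sign of
\begin{equation}\label{Theta}
\Theta\triangleq vV=\theta N-W=\theta f+\theta f*W-W.
\end{equation}

In Section 6 we need discontinuous $\delta$, with $k=\exp(-\int_0^\cdot\delta)$. The next Lemma, proved in Appendix A, allows this.

\begin{lemma}\label{wp}
Let $\delta$ be bounded and measurable on $[0,T]$. The system formed by \eqref{VNR} and $W=c_0\exp(-p\int_0^\cdot R)$ has a unique positive solution $W\in C[0,T]$, which depends smoothly on $c_0>0$. If $\delta_j\to\delta$ boundedly and almost everywhere, then $W_j\to W$ uniformly. As $c_0\to0$, we have $R\to\delta$ and $W/c_0\to k^p$ uniformly.
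\end{lemma}

For $0\le\tau\le u$ define
\begin{equation}\label{Y}
Y(\tau,u)\triangleq k(u)+\int_0^\tau k(u-s)W(s)\,ds.
\end{equation}
Up to a factor depending only on $\tau$, this is the value of the last $\tau$ units of time as seen from a further distance $u-\tau$. We have $Y(\tau,\tau)=V(\tau)$ and $\partial_uY(\tau,\tau)=-N(\tau)$.

\begin{lemma}\label{ident}
If $\delta$ is continuous, then
\begin{equation}\label{id}
\Theta(\tau)=k(\tau)\big(\theta\delta(\tau)-c_0\big)-p\int_0^\tau c'(s)\big[Y(s,\tau)-V(s)k(\tau-s)\big]\,ds.
\end{equation}
Under Assumption \ref{A1} the bracket is positive for $0<s<\tau$.
\end{lemma}

\noindent Proof: Let $\Phi(s)=p\,c(s)Y(s,\tau)+\theta W(s)k(\tau-s)+\theta\,\partial_uY(s,\tau)$. Then $\Phi(\tau)=-\Theta(\tau)$ and $\Phi(0)=k(\tau)(c_0-\theta\delta(\tau))$. By \eqref{ode}, $pcW+\theta W'=-pvW=-pc'V$. Hence
\[
\Phi'(s)=p\,c'(s)\big[Y(s,\tau)-V(s)k(\tau-s)\big],
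\]
and \eqref{id} follows. Strict log-convexity of $k$ and $k(0)=1$ give $k(\tau-z)>k(\tau-s)k(s-z)$ for $0\le z<s<\tau$. With \eqref{Y}, this proves the last claim.\done

\subsection{Two discount rates}\label{two}

The following special case is used in Sections 6 and 7. Let $k(u)=we^{-\delta_1u}+(1-w)e^{-\delta_2u}$, with $\delta_1<\delta_2$ and $0<w<1$, and put $\bar\delta=w\delta_1+(1-w)\delta_2$. In the last term of \eqref{IE} we allow $k$ to be replaced by any convex combination of the same two exponentials. Then $V=V_1+V_2$, where $V_1,V_2\geq0$ and
\[
V_1'=-\delta_1V_1+wW,\qquad V_2'=-\delta_2V_2+(1-w)W.
\]
With $R=(\delta_1V_1+\delta_2V_2)/V\in[\delta_1,\delta_2]$, equation \eqref{ode} still holds, and we obtain the autonomous system
\begin{equation}\label{plane}
c'=c(\theta R-c),\qquad R'=c(\bar\delta-R)-(R-\delta_1)(\delta_2-R).
\end{equation}
We have $R'<0$ whenever $R\ge\bar\delta$. So if $R\le\bar\delta$ at some time, then $R<\bar\delta$ afterwards. Differentiating \eqref{plane} gives
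\begin{equation}\label{plane2}
v'=-cv+\theta R',\qquad R''=c(\bar\delta-R)\,v+(2R-\delta_1-\delta_2-c)R'.
\end{equation}
When $R\le\bar\delta$ this linear system for $(v,R')$ has nonnegative off-diagonal coefficients. Therefore
\begin{equation}\label{quad}
\text{once }R\le\bar\delta,\text{ the sets }\{v>0,\ R'\ge0\}\text{ and }\{v<0,\ R'\le0\}\text{ cannot be left.}
\end{equation}

\section{Main Result}

Define
\[
\tau^*\triangleq\inf\{\tau\ge0:\ c'(\tau)\le0\}\in[0,\infty].
\]
Since $v(0)=\theta\delta(0)-c_0$, we have $\tau^*>0$ if and only if
\begin{equation}\label{start}
\rho(0)>K+(1-\g)n^{-\theta}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\g<1$ and $n>0$. Then $c'$ has at most one zero in $[0,\infty)$, and $c''<0$ at that zero. Thus $c'>0$ on $[0,\tau^*)$ and $c'<0$ on $(\tau^*,\infty)$.
\end{theorem}

In calendar time, the consumption rate is strictly increasing on $[0,T]$ if $\tau^*=0$ and strictly decreasing if $\tau^*\ge T$. Otherwise it has exactly one hump, with satiation point $T-\tau^*$.

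The proof has three steps. Two of them use the following Lemma, proved in Appendix B.

\begin{lemma}\label{pos}
Let $x(\tau)$ and $y(\tau,u)$ be continuous on $0\le\tau\le u\le T$ and solve
\[
x'=a_1x+a_2\,y(\tau,\tau),\qquad
\partial_\tau y=a_3y+a_4\Big(x(\tau)+\int_\tau^u(a_5y)(\tau,z)\,dz\Big),
\]
with continuous coefficients and $a_2,a_4,a_5\ge0$. If $x(0)\ge0$ and $y(0,\cdot)\ge0$, then $x(\tau)\ge e^{-L\tau}x(0)$ and $y(\tau,u)\ge e^{-L\tau}y(0,u)$ for some constant $L$.
\end{lemma}

\noindent\textbf{Step 1: linearization.} For $0\le\tau\le u$ put
\[
P\triangleq-\partial_u\log Y,\qquad A\triangleq\partial_\tau\log Y=\frac{W(\tau)k(u-\tau)}{Y(\tau,u)},\qquad B\triangleq-\partial_uA.
\]
Then $P(\tau,\tau)=R(\tau)$, $P(0,u)=\delta(u)$, and
\begin{equation}\label{PAB}
A=c(\tau)k(u-\tau)\exp\int_\tau^uP(\tau,z)\,dz,\qquad
\partial_\tau P=B=A\big(\delta(u-\tau)-P\big).
\end{equation}
By \eqref{Y}, $P(\tau,u)$ is an average of $\delta$ over $[u-\tau,u]$ which gives positive weight to $u$. Hence $B(0,\cdot)=0$, and $B>0$ for $\tau>0$ by Assumption \ref{A1}.

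Let $D$ be either $c_0\,\partial/\partial c_0$ or $\partial_\tau+\partial_u$. Both operators annihilate $k(u-\tau)$ and $\delta(u-\tau)$. Both commute with $\partial_\tau$, with $\int_\tau^u$ and with restriction to $u=\tau$. Applying $D$ to \eqref{ode} and \eqref{PAB}, we find that $x=D\log c$ and $y=DP$ solve
\begin{equation}\label{lin}
x'=-cx+\theta y(\tau,\tau),\qquad\partial_\tau y=-Ay+BF,\qquad
F\triangleq x(\tau)+\int_\tau^uy(\tau,z)\,dz.
\end{equation}
The first choice of $D$ gives a solution $(x_1,y_1)$ with initial value $(1,0)$. The second gives a solution with first component $v$ and initial value $(v(0),\delta')$. Subtracting it from $v(0)(x_1,y_1)$ gives a solution $(x_2,y_2)$ with initial value $(0,-\delta')$, and
\begin{equation}\label{split}
v=v(0)\,x_1-x_2.
\end{equation}
Let $F_1,F_2$ be the corresponding functions $F$. Lemma \ref{pos} yields
\begin{equation}\label{signs}
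x_1>0,\qquad y_1\ge0,\qquad x_2\ge0,\qquad y_2>0.
\end{equation}
Since $BF_1>0$ for $\tau>0$, we also have $y_1>0$ for $\tau>0$. Because $k\in C^3$, the functions $y_i$ and $\partial_\tau y_i$ have continuous derivatives in $u$. So far only Assumption \ref{A1} has been used.

\medskip
\noindent\textbf{Step 2: a monotone ratio.} This is where Assumption \ref{A2} enters.

\begin{lemma}\label{beta}
Under Assumptions \ref{A1} and \ref{A2}, $\beta\triangleq B/y_2$ is nonincreasing in $u$.
\end{lemma}

\noindent Proof: To a positive function $\phi$ of $u$ attach the point $j[\phi]=(\phi'/\phi,\phi''/\phi)$ of the plane. If $j[\phi]$ and $j[\chi]$ have different abscissas, then
\begin{equation}\label{chord}
\partial_u\log|\phi\chi'-\phi'\chi|=\frac{\chi''/\chi-\phi''/\phi}{\chi'/\chi-\phi'/\phi}=S\big(j[\phi],j[\chi]\big),
\end{equation}
where $S$ denotes the slope of the chord through two points. Let $\Gamma(z)=j[k](z)$ and $\Delta=kk''-k'^2$. Then $\Gamma'=(\Delta,\Delta')/k^2$. By the two assumptions, $\Delta>0$ and $\Delta'/\Delta$ is nondecreasing. So $\Gamma$ traces the graph of a convex function from left to right.

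We have $\beta(0,\cdot)=0$. Fix $\bar\tau>0$, and for $0\le\tau\le\bar\tau\le u$ put
\[
H\triangleq\frac{k(u-\bar\tau)}{Y(\tau,u)},\qquad
g\triangleq-\partial_uH=H\big(\delta(u-\bar\tau)-P\big)>0,\qquad q\triangleq\frac{y_2}{g}.
\]
At $\tau=\bar\tau$ we have $B=W(\bar\tau)g$, that is, $\beta=W(\bar\tau)/q$. It is therefore enough to show $q_u\ge0$.

From $\partial_\tau H=-AH$ we get $\partial_\tau g=-Ag-BH$. With \eqref{lin} this gives
\[
\partial_\tau q=\frac Bg\,(F_2+Hq).
\]
Moreover $\partial_u(F_2+Hq)=y_2-gq+Hq_u=Hq_u$, so
\[
\partial_\tau q_u=\frac{BH}{g}\,q_u+(F_2+Hq)\,\partial_u\Big(\frac Bg\Big).
\]
For fixed $u$ this is a linear differential equation in $\tau$, and $F_2+Hq>0$. It remains to check that $q_u(0,u)\ge0$ and that $\partial_u(B/g)\ge0$.

First,
\[
q(0,u)=\frac{\Delta(u)}{k(u-\bar\tau)k'(u)-k'(u-\bar\tau)k(u)}.
\]
By \eqref{chord} its logarithmic derivative is the slope of $\Gamma$ at $u$ minus $S(\Gamma(u-\bar\tau),\Gamma(u))$. This is nonnegative by convexity.

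Next, let $0<\tau<\bar\tau$ and $j=j[Y(\tau,\cdot)](u)$. We have
\[
\frac Bg=W(\tau)\,\frac{k(u-\tau)Y_u-k'(u-\tau)Y}{k(u-\bar\tau)Y_u-k'(u-\bar\tau)Y},
\]
so \eqref{chord} gives
\[
\partial_u\log\frac Bg=S\big(\Gamma(u-\tau),j\big)-S\big(\Gamma(u-\bar\tau),j\big).
\]
By \eqref{Y}, $j$ is an average of the points $\Gamma(z)$ with $u-\tau\le z\le u$, and $\Gamma(u)$ has positive weight. Hence $j$ lies strictly to the right of $\Gamma(u-\tau)$. By convexity it lies on or above the line through $\Gamma(u-\bar\tau)$ and $\Gamma(u-\tau)$. The difference of slopes is therefore nonnegative.\done

\noindent\textbf{Step 3: comparison of the two solutions.} Put
\[
\ell\triangleq\frac{y_1}{y_2},\qquad\psi\triangleq-\partial_u\ell,\qquad
\Omega\triangleq F_1-\ell F_2,\qquad\omega(\tau)\triangleq\Omega(\tau,\tau)=x_1-\ell(\tau,\tau)x_2.
\]
Then $\partial_u\Omega=F_2\psi$, and \eqref{lin} gives $\partial_\tau\ell=\beta\Omega$. Differentiating the last relation in $u$, we get
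\[
\partial_\tau\psi=-\beta F_2\,\psi+(-\beta_u)\Big(\omega(\tau)+\int_\tau^u(F_2\psi)(\tau,z)\,dz\Big).
\]
On the diagonal, $x_1'-\ell x_2'=-c\,\omega$ and $\frac{d}{d\tau}\ell(\tau,\tau)=\beta\omega-\psi$. Hence
\[
\omega'=-\big(c+\beta(\tau,\tau)x_2\big)\,\omega+x_2\,\psi(\tau,\tau).
\]
By \eqref{signs} and Lemma \ref{beta}, the coefficients $x_2$, $-\beta_u$ and $F_2$ are nonnegative. So Lemma \ref{pos} applies to $(\omega,\psi)$, whose initial value is $(1,0)$, and it gives $\omega>0$. By \eqref{split} and \eqref{lin},
\[
\Big(\frac{v}{x_1}\Big)'=-\Big(\frac{x_2}{x_1}\Big)'=-\frac{\theta\,y_2(\tau,\tau)\,\omega}{x_1^2}<0.
\]
Thus $c'$ is the product of the positive function $cx_1$ and a function with negative derivative. This proves Theorem \ref{main}.\done

\section{The Satiation Point}

The results of this section need only Assumption \ref{A1}. If Assumption \ref{A2} fails there may be several critical points, and $\tau^*$ is then the one closest to the horizon when \eqref{start} holds.

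\subsection{Its location}

Suppose that \eqref{start} holds. Let $\tau_0$ be the solution of
\begin{equation}\label{tau0}
\rho(\tau_0)=K+(1-\g)n^{-\theta},
\end{equation}
with $\tau_0=\infty$ if there is none.

\begin{proposition}\label{loc}
Let Assumption \ref{A1} and \eqref{start} hold. If $\g=0$, then $\tau^*=\tau_0$. If $\g<0$ and $\tau_0<\infty$, then $\tau^*<\tau_0$. If $\g>0$ and $\tau^*<\infty$, then $\tau^*>\tau_0$.
\end{proposition}

\noindent Proof: The first term of \eqref{id} has the sign of $\tau_0-\tau$. The integral in \eqref{id} is positive for $0<\tau\le\tau^*$. If $p=0$ the claim follows. If $p>0$ and $\tau_0\le\tau^*$, then \eqref{id} gives $\Theta(\tau_0)<0$, although $\Theta\ge0$ on $[0,\tau^*]$. If $p<0$, then $\Theta(\tau^*)=0$ forces the first term to be negative at $\tau^*$.\done

\subsection{The weight of final wealth}

We now write $\tau^*(n)$. A larger $\tau^*$ means an earlier satiation point.

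\begin{theorem}\label{weight}
(i) Let Assumption \ref{A1} hold and let $\g\le0$. If $n_1<n_2$, then $\tau^*(n_1)\le\tau^*(n_2)$. The inequality is strict when $0<\tau^*(n_1)<\infty$.

(ii) Let $0<\g<1$ and $h(u)=(1+\Lambda u)^{-1}$. If $\Lambda$ is large enough, there are $n_1<n_2$ with $0<\tau^*(n_2)<\tau^*(n_1)<\infty$.
\end{theorem}

We use the following theorem of Shanthikumar \cite{Sha}; Yu \cite{Yu} gives a short proof. \emph{Let $\xi_1,\xi_2,\dots$ be independent positive random variables with a common log-convex survival function, and let $\nu$ be an independent geometric variable on $\{1,2,\dots\}$. Then $\xi_1+\dots+\xi_\nu$ has a log-convex survival function.}

\medskip
\noindent Proof of (i): It suffices to show that $\Theta(\tau)$ is strictly decreasing in $c_0=n^{-\theta}$ for each $\tau$. For $\g=0$ this is clear from \eqref{id}. Let $\g<0$, so that $0<\theta<1$, $p>0$ and $K<0$. Denote $c_0\,\partial/\partial c_0$ by a tilde. Then
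\[
\tilde V=k*\tilde W,\qquad\tilde N=f*\tilde W,\qquad\tilde V'=\tilde W-\tilde N.
\]
We must prove that
\[
J\triangleq-\tilde\Theta/\theta=\tilde W/\theta-\tilde N=\tilde V'-\g\tilde W
\]
is positive. Note that $J(0)=c_0/\theta>0$.

Since $K<0$, the function $k$ is a log-convex survival function, with density $f$. Let $\xi_i$ have this law and let $\mathbb{P}(\nu>i)=\theta^i$. The survival function $G$ of $\xi_1+\dots+\xi_\nu$ solves $G=k+\theta f*G$. So it is $C^2$ with $G(0)=1$, and $G'^2\le GG''$ by Shanthikumar's theorem. Convolving $\tilde W=\theta J+\theta f*\tilde W$ with $k$ gives $\tilde V=\theta k*J+\theta f*\tilde V$. By uniqueness for this linear Volterra equation,
\[
\tilde V=\theta\,G*J.
\]

Suppose that $J$ has a first zero. All quantities below are evaluated there, so $J=0$, $J'\le0$ and $\tilde V>0$. We have $\tilde V'=\theta\,G'*J$ and $\tilde V''=\theta J'+\theta\,G''*J$. Since $J\geq 0$ up to this time, the Cauchy--Schwarz inequality gives
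\begin{equation}\label{ineq1}
\tilde V''\ge\theta J'+\tilde V'^2/\tilde V.
\end{equation}
On the other hand, differentiating $W'=-pWN/V$ in $c_0$ gives
\[
\tilde W'=-p\big(c\tilde N+R\tilde W-cR\tilde V\big)
=-p\,\frac{\tilde W\tilde N}{\tilde V}+p\,\frac{(\tilde W-c\tilde V)(\tilde N-R\tilde V)}{\tilde V}.
\]
Here $\tilde W-c\tilde V=Wx_1$ and $\tilde N-R\tilde V=Vy_1(\tau,\tau)$, and both are positive by Step 1 of Section 4. Also $J=0$ means $\tilde N=\tilde W/\theta$ and $\tilde V'=\g\tilde W$. Since $-p/\theta=\g$, we obtain $\tilde W'>\g\tilde W^2/\tilde V$, and so
\begin{equation}\label{ineq2}
-\g\tilde W'>-\tilde V'^2/\tilde V.
\end{equation}
Adding \eqref{ineq1} and \eqref{ineq2} gives $J'>\theta J'$. Hence $J'>0$, a contradiction.\done

Part (ii) is proved in Appendix C.

\subsection{The experiment with hyperbolic discounting}

The experiment of \cite[Section 5.3]{EMP} has $\g=-1$, $r=0.05$, $\mu=0.07$, $\sigma=0.2$ and $T=4$, so $K=-0.080625$. We read its three discount functions as the hyperbolic ones with $k_1=5,10,15$ and $h(1)=0.3$. In all three cases $\rho(0)>3.3$ and $\rho(4)<0.17$. For $1\le n\le30$ the right side of \eqref{tau0} lies between $0.28$ and $1.92$. Proposition \ref{loc} then gives $0<\tau^*<\tau_0<4$. By Theorems \ref{main} and \ref{weight} there is exactly one hump for each of these weights, and its peak moves strictly earlier as $n$ grows.

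\section{Decreasing Impatience Alone}

For logarithmic utility \eqref{id} reads $\Theta=k(\delta-c_0)$, so Theorem \ref{main} holds without Assumption \ref{A2}. No other CRRA utility has this property.

\begin{theorem}\label{many}
Fix the market, the horizon $T$, an integer $M\ge1$, and $\g<1$ with $\g\neq0$. There are $n>0$ and a $C^\infty$ discount function with $\rho>0$ and $\rho'<0$ for which $c$ has at least $M$ local maxima in $(0,T)$.
\end{theorem}

The idea is to lower $\delta$ suddenly by the amount which brings $c'$ to zero. If $c'$ then tends to recover, further small drops of $\delta$ make it oscillate. The next Lemma makes this precise, and is proved in Appendix D.

\begin{lemma}\label{zig}
Let $\delta$ be $C^1$ and nonincreasing on $[0,\tau_1]$, let $c_0>0$, and put $d(\tau)\triangleq\Theta(\tau)/(\theta k(\tau))$. Suppose that at $\tau_1$
\begin{equation}\label{recover}
0<d<\delta\qquad\text{and}\qquad\frac{\Theta'}{\Theta}+2\delta-d-c_0+\g c>0.
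\end{equation}
Then for every $M$ there is a $C^\infty$ function $\hat\delta$ on $[0,\infty)$, with $\hat\delta'<0$ and $\inf\hat\delta>0$, whose consumption rate started from $c_0$ has at least $M$ local maxima in $(0,\tau_1+1)$.
\end{lemma}

\noindent Proof of Theorem \ref{many}: The system \eqref{VNR}--\eqref{ode} is invariant under the scaling $(\delta,c)\mapsto(\Lambda\delta(\Lambda\,\cdot),\Lambda c(\Lambda\,\cdot))$. For large $\Lambda$ this moves the maxima of Lemma \ref{zig} into $(0,T)$ and makes $\rho=\Lambda\hat\delta(\Lambda\,\cdot)+K$ positive. So it suffices to find one example of \eqref{recover} for each $\g\ne0$.

\medskip
1. Let $\g>0$. Take $\delta\equiv1$, $c_0<\theta$ and any $\tau_1>0$. By \eqref{id}, $\Theta=(\theta-c_0)k$, so $d=1-c_0/\theta\in(0,1)$. The last expression in \eqref{recover} equals $\g(c(\tau_1)-c_0)$, which is positive.

\medskip
2. Let $\g<0$, so that $0<p<1$. Take $k$ as in Section \ref{two}, with $w=1/2$ and with $0<\delta_1<\delta_2$ so close that
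\[
2\kappa\triangleq2\delta_1-(1+p)\delta_2>0.
\]
Here $R(0)=\bar\delta$, so $\delta_1<R\le\bar\delta$ at all times.

We claim that for small $c_0$ we have $v>0$ everywhere and $R'\ge0$ from some time on. As long as $c\le\theta\delta_1/2$ we have $\theta\delta_1/2\le v\le\theta\delta_2$. So $c$ reaches $\theta\delta_1/2$ at a finite time $\tau_2$, and $\tau_2\to\infty$ as $c_0\to0$. Suppose that $R'<0$ on $[0,\tau_2]$ along a sequence $c_0\to0$. By Lemma \ref{wp}, and since $\delta(u)\to\delta_1$ as $u\to\infty$, this forces $R(\tau_2)\to\delta_1$. But then \eqref{plane} gives $R'(\tau_2)>0$ for small $c_0$ in the sequence, a contradiction. Hence for small $c_0$ there is $\tau_3\le\tau_2$ with $R'(\tau_3)\ge0$, and \eqref{quad} proves the claim. Fix such a $c_0<\kappa$.

Next we show that $d$ takes arbitrarily small values after $\tau_3$. In the present case
\[
\frac{Y(s,\tau)}{V(s)}-k(\tau-s)=\frac{\bar\delta-R(s)}{\delta_2-\delta_1}\big(e^{-\delta_1(\tau-s)}-e^{-\delta_2(\tau-s)}\big),
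\]
and $c'V=\theta ckd$. For $s\ge\tau_3$, the inequality $R'\ge0$ and \eqref{plane} give
\[
c(s)\big(\bar\delta-R(s)\big)\ge\big(R(\tau_3)-\delta_1\big)(\delta_2-\bar\delta)>0.
\]
Also $k(s)e^{-\delta_1(\tau-s)}\ge k(\tau)$. So for $\tau>\tau_3+1$ the integral in \eqref{id} is at least a positive constant times $k(\tau)\int_{\tau_3}^{\tau-1}d(s)\,ds$. Since $\Theta>0$, it is at most $\theta\delta_2k(\tau)/p$. Thus $d$ is integrable on $[\tau_3,\infty)$, and we can choose $\tau_1>\tau_3$ with $0<d(\tau_1)<\kappa<\delta_1$.

At $\tau_1$, \eqref{plane2} gives $\Theta'/\Theta=\theta R'/v-R\ge-\delta_2$. From $c<\theta R\le\theta\delta_2$ we get $\g c>-p\delta_2$. The last expression in \eqref{recover} therefore exceeds $2\kappa-d-c_0>0$.\done

\section{Life Insurance}

In the full model of \cite{EMP} the investor may die before $T$, buys life insurance, and weighs the utility of the heirs by a function $\bar h$. Take a constant hazard rate $\lambda>0$, fair insurance (a unit premium pays $1/\lambda$), an estate which passes entirely to the heirs, and $\bar h(0)=1$. The consumption rate is now the ratio of consumption to wealth plus the present value of income. Let $c$ be $1+\lambda$ times this rate.

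The integral equation of \cite[Section 5]{EMP} then takes the form \eqref{IE}, with three changes. The constant $K$ becomes $K-(1-\g)\lambda$, the weight $n$ becomes $n(1+\lambda)^{\g-1}$, and under the integral sign $h$ becomes $(h+\lambda\bar h)/(1+\lambda)$.

If $\bar h=h$, then Theorem \ref{main}, Proposition \ref{loc} and Theorem \ref{weight}(i) apply with the new constants, because their proofs use only that $K<0$ when $\g<0$. If the investor and the heirs have different constant discount rates, a new shape appears.

\begin{proposition}\label{ins}
In this setting let $h(u)=e^{-\rho_Iu}$ and $\bar h(u)=e^{-\rho_Hu}$, with $\rho_H\ne\rho_I$. For all $\g<1$ and $n>0$, the function $c'$ has at most one zero. This zero is a strict maximum of $c$ if $\rho_H<\rho_I$, and a strict minimum if $\rho_H>\rho_I$. In each case it lies in $(0,T)$ for suitable $n$.
\end{proposition}

\noindent Proof: We are in the situation of Section \ref{two}. If $\rho_H<\rho_I$, then $R(0)=\delta_2$ and $R'(0)<0$. If $\rho_H>\rho_I$, then $R(0)=\delta_1$ and $R'(0)>0$. Let $s$ be the sign of $R'(0)$, and let $\tau_3\le\infty$ be the first zero of $R'$. By \eqref{plane2}, the function $sv\exp(\int_0^\cdot c)$ has a positive derivative on $[0,\tau_3)$. If $\tau_3=\infty$, then $v$ has at most one zero, and $sc''>0$ there.

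If $\tau_3<\infty$, then $R(\tau_3)<\bar\delta$ and $sR''(\tau_3)\le0$, so $sv(\tau_3)\le0$ by \eqref{plane2}. Equality is impossible, because a nonconstant solution of \eqref{plane} cannot reach a rest point. Hence $sv<0$ on $[0,\tau_3]$, and also afterwards by \eqref{quad}. In this case $c'$ has no zero.

Finally, if $c_0=\theta R(0)$, then $v(0)=0$ and $v'(0)=\theta R'(0)\neq0$. When $R(0)>0$, a small change of $c_0$ in the appropriate direction moves this simple zero into $(0,T)$.

The last assertion must be restricted to this case, namely $\rho_I>K-(1-\g)\lambda$. This inequality holds automatically for $\g\le0$. We make no claim about the existence of a turning point when it fails; the first two assertions do not need it.\done

\section{Conclusion and future research}

With CRRA utility and constant coefficients, hyperbolic investors and groups of exponential discounters have a consumption rate which is monotone or has one hump. This restriction can be tested without knowing the risk aversion or the discount rates. In the model without insurance, a trough or a second hump rejects all of these discount functions at once. Unless utility is logarithmic, it does not reject decreasing impatience.

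Assumption \ref{A2} is sufficient and cannot simply be omitted, but we do not claim that it is necessary. It would be useful to characterize the discount functions which give at most one hump for all parameters. We have not treated mortality which depends on age, nor groups whose members give different weights to final wealth. Proposition \ref{ins} suggests that the latter allow other shapes. Counting the turning points of the expected level of consumption is a further question.

\section{Appendix}

\textbf{Appendix A}: Proof of Lemma \ref{wp}. For $w\in C[0,T]$ let $R[w]$ be given by \eqref{VNR} with $W=e^w$. It is an average of values of $\delta$, so $|R[w]|\le\|\delta\|_\infty$. Its derivative in a direction $\phi$ is
\[
\frac{f*(W\phi)-R\;k*(W\phi)}{V},
\]
whose absolute value at $\tau$ is at most $2\|\delta\|_\infty\sup_{[0,\tau]}|\phi|$. Hence $w\mapsto\log c_0-p\int_0^\cdot R[w]$ is a smooth contraction for the norm $\sup e^{-L\tau}|w(\tau)|$, where $L$ depends only on $p$ and $\|\delta\|_\infty$. This gives existence, uniqueness and smooth dependence on $c_0$.

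If $\delta_j\to\delta$ boundedly and almost everywhere, these contractions converge at each $w$ by dominated convergence. They have a common contraction constant, so their fixed points converge. Finally, the bound on $R$ gives $W=O(c_0)$. So $R\to\delta$ as $c_0\to0$, and $W/c_0\to\exp(-p\int_0^\cdot\delta)=k^p$.\done

\noindent\textbf{Appendix B}: Proof of Lemma \ref{pos}. Choose $L$ with $a_1+L\ge0$ and $a_3+L\ge0$. The pair $z=e^{L\tau}(x,y)$ solves a system of the same form in which all coefficients are nonnegative. Integrated in $\tau$, it reads $z=z_0+\mathcal{K}z$, where $z_0$ is the initial value. The operator $\mathcal{K}$ preserves nonnegativity, and $\|\mathcal{K}^i\|\le L_1^i/i!$ in the supremum norm for some constant $L_1$. Hence $z=\sum_{i\ge0}\mathcal{K}^iz_0\ge z_0$.\done

\noindent\textbf{Appendix C}: Proof of Theorem \ref{weight}(ii). Here $\theta>1$ and $K>0$. Let $\Lambda>K$. The function $\delta(u)=\Lambda/(1+\Lambda u)-K$ changes sign once, from positive to negative, at $\tau_\infty=1/K-1/\Lambda$. By \eqref{Theta} and Lemma \ref{wp}, $\Theta\to\theta f$ locally uniformly as $n\to\infty$. Hence $\tau^*(n)\to\tau_\infty$. Since $f(\tau_\infty)=0$, the same two facts give
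\[
\lim_{n\to\infty}\frac{\Theta(\tau_\infty)}{c_0\,k(\tau_\infty)^p}
=\theta\int_0^{\tau_\infty}f(u)\left(\frac{k(\tau_\infty-u)}{k(\tau_\infty)}\right)^pdu-1.
\]
The integrand is nonnegative. Restrict the integral to $0\le u\le\Lambda^{-1/2}$ and let $\Lambda\to\infty$. On this range the ratio tends to $1$ uniformly, and the integral of $f$ is $1-k(\Lambda^{-1/2})\to1$. So the right side has lower limit at least $\theta-1>0$.

Fix $\Lambda$ for which it is positive. Then $c'(\tau_\infty)>0$ for all large $n$, and Theorem \ref{main} gives $\tau^*(n)>\tau_\infty$. Choose $n_1$ with $\tau_\infty<\tau^*(n_1)<\infty$. Since $\tau^*(n)\to\tau_\infty$, every large enough $n_2$ has the required property.\done

\noindent\textbf{Appendix D}: Proof of Lemma \ref{zig}. Let $\delta$ be piecewise $C^1$. Then $W$ is Lipschitz, $W'=-pc(f+f*W)$ and $(f*W)'=c_0f+f*W'$. Differentiating \eqref{Theta} away from the jumps gives
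\begin{equation}\label{dTheta}
\Theta'=\theta k(\delta'-\delta^2)+(\theta c_0+pc)k\delta+E,\qquad E\triangleq\theta f*W'+pc\;f*W.
\end{equation}
Put $\delta_+=\delta(\tau_1)-d(\tau_1)>0$ and
\[
\Xi\triangleq-\theta k\delta_+^2+(\theta c_0+pc)k\delta_++E,
\]
with all functions evaluated at $\tau_1$. Subtract \eqref{dTheta} at $\tau_1$, and use $\theta kd=\Theta$ and $p=-\g\theta$. This gives
\[
\Xi=\Theta'-\theta k\delta'+\Theta\,(2\delta-d-c_0+\g c),
\]
which is positive by \eqref{recover} and $\delta'\le0$.

For small $\e>0$, extend $\delta$ beyond $\tau_1$ by
\[
\delta(\tau_1+\e s)=\delta_+-\frac{\e\,\Xi}{\theta k(\tau_1)}\left(s-\frac{\sin2\pi Ms}{2\pi M}\right),\qquad0<s\le1,
\]
and keep it constant after $\tau_1+\e$. The extension is nonincreasing and bounded below by a positive constant. Its jump at $\tau_1$ gives $\Theta(\tau_1+)=0$.

On $[0,\tau_1+1]$, the function $W'$ is bounded and $f$ is bounded with bounded variation, uniformly in $\e$. So on $(\tau_1,\tau_1+\e]$ the functions $k$, $c$ and $E$ are within $O(\e)$ of their values at $\tau_1$, and $\delta=\delta_++O(\e)$. Then \eqref{dTheta} gives $\Theta'(\tau_1+\e s)=\Xi\cos2\pi Ms+O(\e)$, and therefore
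\[
\Theta(\tau_1+\e s)=\e\,\Xi\,\frac{\sin2\pi Ms}{2\pi M}+O(\e^2).
\]
Fix $\e<1$ so small that $\Theta$ is alternately positive and negative, starting with a positive value, at $2M$ points of $(\tau_1,\tau_1+\e)$.

Extend $\delta$ by a constant to the left of $0$, mollify it at scale $1/j$, and add $e^{-u}/j$. The resulting functions are smooth, have negative derivative, and are bounded below by $\inf\delta$. They converge to $\delta$ boundedly at every point except $\tau_1$. By Lemma \ref{wp} and \eqref{Theta}, the $2M$ signs persist for large $j$. Each change of sign from positive to negative gives a local maximum of $c$.\done

\end{document}
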